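\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{conj}{Conjecture}
\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\TPR}{TPR}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\X}{\bs{X}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\I}{\bs{I}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bg}{\bs{g}}
\newcommand{\bbeta}{\bs{\beta}}
\newcommand{\bdelta}{\bs{\delta}}
\newcommand{\beps}{\bs{\epsilon}}
\newcommand{\bSigma}{\bs{\Sigma}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ah}{\widehat{\mathcal{A}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

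\title{The Price of Fast False Discovery Rate Control:\\ Minimax Rates and Bipartite Planted Clique Hardness in Sparse Gaussian Regression with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how strong signals must be for variable selection with false discovery rate (FDR) control, with and without a limit on computation time. The model is linear regression with $n$ observations, $p$ Gaussian predictors whose unknown covariance is well conditioned, and Gaussian noise of unknown, bounded variance. A selector must control the FDR whenever at most $s$ variables are active. It must find nearly all active variables when there are $r$ of them, each with a coefficient of magnitude at least $\tau$. Here $r\ll s\ll n$ and $p\gg\max\{n,s^2\}$ are powers of $n$, and the target level is at most $15\%$. Up to logarithmic factors, the smallest attainable value of $n\tau^2$ is $1+s^2/(nr)$, compared with $1+s^2/n$ under family-wise error control. We propose a polynomial-time selector that attains $1+\min\{s^2/(n\sqrt r),\,s/r\}$. We prove that no polynomial-time selector improves on this by more than logarithmic factors, unless the bipartite planted clique conjecture is false. The loss occurs even on data with independent predictors, where the active variables are easy to find. It is the FDR guarantee that is expensive to compute.
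\end{abstract}

\section{Introduction and Motivation}
In genome-wide association studies (GWAS) and many other detection problems, a small set of active variables is sought among far more candidates than there are observations. Follow-up experiments are costly, so the false discovery rate (FDR)~\cite{bh} should be low while the true positive rate (TPR) is high. With millions of candidates, the selection must also be fast.

The available guarantees rely on information about the predictors. \textit{Model-X} knockoffs~\cite{modelx} require their joint distribution. The \textit{T-Rex} selector of Machkour, Muma, and Palomar~\cite{trex} replaces knockoffs by independent dummies and runs in time linear in the number of variables. Its theory assumes, among other things, that the null variables are independent of the active ones. Later versions adapt to dependence estimated from the data~\cite{trexda,adaptive}. These works raise a basic question: if the covariance is unknown, how much power can an FDR-controlling method have, and does speed cost any of it?

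Partial answers are known for coefficient vectors with at most $s$ non-zero entries. The debiased \textit{Lasso}~\cite{zz,vdg,jm} yields FDR control when $s$ is below $\sqrt n$, or under further knowledge of the covariance~\cite{jj}. The $\sqrt n$ barrier is unavoidable for confidence intervals of parametric length~\cite{caiguo} and for entrywise recovery of worst-case signals~\cite{chen}. Thresholding the \textit{Lasso} bounds the number of false positives in terms of $s$~\cite{zhou}. Data-splitting methods~\cite{wr,bc} test coefficients in a screened submodel, which may omit weak active variables.

Computational barriers have been established, under hardness assumptions, for sparse principal components, submatrix detection, and canonical correlation~\cite{br,mawu,gmz,bb}, and for certifying restricted isometry~\cite{wbp,dkwb}. Closest to our setting, Xie and Huang~\cite{xie} give evidence of a barrier for testing one linear functional of the coefficients under unknown covariance. We are not aware of an earlier statistical-computational gap for FDR control.

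We answer the question for Gaussian predictors with well-conditioned covariance and unknown, bounded noise variance, when $r$, $s$, and $p$ are powers of $n$ with $r\ll s\ll n$ and $p\gg\max\{n,s^2\}$. Error control is required for all $s$-sparse coefficient vectors. Power is required when exactly $r$ variables are active, with magnitudes at least $\tau$. There are three results (see Table~\ref{tab}):
\begin{enumerate}[label=\arabic*.]
\item We construct a \emph{certified selector}. It controls the FDR in finite samples for every fixed design that satisfies a restricted eigenvalue condition (Theorem~\ref{thm:fdr}). One parameter trades computation time against power (Theorem~\ref{thm:power}).
\item Given enough time, it is minimax rate optimal at every target level below $1/2$, including logarithmic factors (Theorem~\ref{thm:stat}).
\item At target levels up to $0.15$, its polynomial-time version is optimal among polynomial-time selectors up to logarithmic factors, provided that the bipartite planted clique conjecture holds (Theorem~\ref{thm:comp}).
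\end{enumerate}

\begin{table}[h]
\centering
\caption{Smallest attainable $n\tau^2$, up to logarithmic factors, in the setting of Section~\ref{sec:problem} with $\alpha\le0.15$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Error criterion & Computation time & $n\tau^2$\\
\midrule
Family-wise error rate & polynomial or unlimited & $1+s^2/n$\\
FDR & polynomial (under Conjecture~\ref{conj}) & $1+\min\{s^2/(n\sqrt r),\ s/r\}$\\
FDR & unlimited & $1+s^2/(nr)$\\
\bottomrule
\end{tabular}
\end{table}

Thus FDR control can overcome the $\sqrt n$ barrier when there are enough discoveries to be made. Signals of nearly parametric size $n^{-1/2}$ can be selected once their number exceeds about $s^2/n$. Under the conjecture, a fast method needs about $\min\{(s^2/n)^2,s\}$ of them.

Notation: Vectors and matrices are bold, and index sets are calligraphic. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\bs 1_{\V}$ is the indicator vector of $\V$, and $\ell:=\log p$. We write $f\ll g$ for $f/g\to0$. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on the fixed quantities $\kappa,\alpha,a,b,c$ introduced below.

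Organization: Section~\ref{sec:method} describes the selector and the problem. Section~\ref{sec:main} states the theorems, Section~\ref{sec:cons} relates them to dummy-based selection, and Section~\ref{sec:concl} concludes. The Appendix contains the remaining proofs.

\section{The Certified Selector}
\label{sec:method}

\subsection{FDR and TPR}
We observe $\X\in\mathbb R^{n\times p}$ and
\begin{equation}
\y=\X\bbeta+\beps,\qquad \beps\sim\mathcal N(\bs0,\sigma^2\I),\qquad 0<\sigma\le1,
\label{eq:model}
\end{equation}
where $\sigma$ is unknown and $\beps$ is independent of $\X$. Let $\A=\{j:\beta_j\ne0\}$. A selector is a possibly randomized map from $(\X,\y)$ to a set $\Ah$. Its false discovery proportion, FDR, and TPR are
\[
\FDP=\frac{|\Ah\setminus\A|}{|\Ah|\vee1},\qquad \FDR=\mathbb E[\FDP],\qquad \TPR=\frac{\mathbb E|\Ah\cap\A|}{|\A|\vee1}.
\]
The family-wise error rate (FWER) is $\mathbb P(\Ah\not\subseteq\A)$.

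\subsection{The Lasso and Its Error Set}
Fix a sparsity bound $s$ and a constant $\kappa>1$. We use two disjoint parts $(\X^{(1)},\y^{(1)})$ and $(\X^{(2)},\y^{(2)})$ of the data, each with $N=\lfloor n/2\rfloor$ rows.

\begin{defn}[Regular design]
The matrix $\X^{(i)}$ is regular if its columns have squared norm at most $2\kappa N$ and
\[
\|\X^{(i)}\bdelta\|^2/N\ge\|\bdelta\|^2/(64\kappa)\quad\text{whenever}\quad\|\bdelta\|_1\le4\sqrt s\,\|\bdelta\|.
\]
\end{defn}

Let $\hat\bbeta^{(i)}$ minimize $\|\y^{(i)}-\X^{(i)}\bs b\|^2/(2N)+\lambda\|\bs b\|_1$, where $\lambda=4\sqrt{2\kappa\ell/N}$. The following bound is standard~\cite{brt}.

\begin{lem}
\label{lem:lasso}
Let $\X^{(i)}$ be fixed and regular, and let $|\A|\le s$. With probability at least $1-2/p$, the error $\bdelta=\bbeta-\hat\bbeta^{(i)}$ satisfies $\|\bdelta\|\le192\kappa\lambda\sqrt{|\A|}$ and $\|\bdelta\|_1\le4\sqrt{|\A|}\,\|\bdelta\|$.
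\end{lem}

On this event the error belongs to the known set
\[
\mathcal H:=\{\bdelta:\ \|\bdelta\|\le\rho,\ \|\bdelta\|_1\le4\sqrt s\,\rho\},\qquad \rho:=192\kappa\lambda\sqrt s\asymp\sqrt{s\ell/n}.
\]

\subsection{The Certified Selector: Methodology}
Family-wise error control calls for a bound on the bias of every test statistic. For FDR control it suffices to bound the sum of the squared biases, since a few large biases cause only a few false discoveries. The selector computes such a bound.

Its inputs are the data, $s$, $\kappa$, the target level $\alpha\in(0,1)$, and a \emph{depth} $t\in\{1,\dots,s\}$. Write $\|\bs Q\|_{(t)}$ for the largest spectral norm of a $t\times t$ submatrix of $\bs Q$.

\begin{enumerate}[label=Step \arabic*:,leftmargin=*]
\item Obtain a candidate set $\C$ from the first part of the data. Any rule is allowed, including the \textit{T-Rex} selector. The default is $\C=\{j:|\hat\beta^{(1)}_j|\ge\lambda\}$. If $\C$ is empty, select nothing.
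\item For a matrix $\bs W$ with columns $\bs w_j\in\mathbb R^N$, $j\in\C$, put $\bs E=\bs W^\top\X^{(2)}-\I_{\C}$, where $\I_\C$ consists of the rows of $\I_p$ indexed by $\C$. Consider the following program in $\bs W$, $\gamma\ge0$, and a symmetric matrix $\bs Q$:
\begin{equation}
\min\ \rho^2\Big(\gamma+\frac{25s}{t}\|\bs Q\|_{(t)}\Big)\quad\text{s.t.}\quad \bs E^\top\bs E\preceq\gamma\I+\bs Q,\qquad\max_{j\in\C}\|\bs w_j\|^2\le\frac{2\kappa}{N}.
\label{eq:sdp}
\end{equation}
Without using $\y^{(2)}$, find a feasible point within $1/n$ of the optimal value. Let $\Delta$ be its objective value plus $1/n$.
\item For $j\in\C$, compute
\[
\tilde\beta_j=\hat\beta^{(2)}_j+\bs w_j^\top\big(\y^{(2)}-\X^{(2)}\hat\bbeta^{(2)}\big),\qquad Z_j=\big(|\tilde\beta_j|-2\sqrt\ell\,\|\bs w_j\|\big)_+ .
\]
\item Let $R$ be the largest positive integer for which at least $R$ candidates satisfy $Z_j^2\ge2\Delta/(\alpha R)$, and select these candidates. If there is no such integer, select nothing.
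\end{enumerate}

By Schur complements, \eqref{eq:sdp} is a semidefinite program of size $p^{O(t)}$ when $n\le p$. It combines the debiasing of a group of coefficients~\cite{mz} with the dual certificate for sparse eigenvalues~\cite{dasp}. The use of a depth parameter follows work on certifying restricted isometry~\cite{dkwb}.

\subsection{Problem Statement}
\label{sec:problem}
Apart from Lemma~\ref{lem:lasso} and Theorem~\ref{thm:fdr}, our results concern designs with independent $\mathcal N(\bs0,\bSigma)$ rows and the limit $n\to\infty$ with fixed $\alpha$ and
\begin{equation}
s=\lfloor n^a\rfloor,\quad r=\lfloor n^b\rfloor,\quad p=\lfloor n^c\rfloor,\qquad 0<b<a<1,\quad c>\max\{1,2a\}.
\label{eq:scaling}
\end{equation}
Define
\begin{align*}
\Theta(s)&=\{(\bbeta,\bSigma,\sigma):\ |\A|\le s,\ \kappa^{-1}\I\preceq\bSigma\preceq\kappa\I,\ 0<\sigma\le1\},\\
\Theta(r,\tau)&=\{(\bbeta,\bSigma,\sigma)\in\Theta(s):\ |\A|=r,\ |\beta_j|\ge\tau\text{ for all }j\in\A\}.
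\end{align*}

\begin{defn}[Attainable signal size]
\label{def:attain}
A sequence of selectors attains $\tau=\tau_n>0$ if
\[
\limsup_{n\to\infty}\ \sup_{\Theta(s)}\FDR\le\alpha\qquad\text{and}\qquad\inf_{\Theta(r,\tau)}\TPR\to1 .
\]
\end{defn}

The lower bounds allow the selector to know $r$ and $\tau$. The certified selector uses neither. Running times refer to a model with real arithmetic and exact Gaussian and uniform sampling; see~\cite{mawu} for a discussion of discretization.

\section{Main Results}
\label{sec:main}

\subsection{FDR Control}
The first theorem holds for a fixed design, so its expectation is over the noise and any randomization in Step~1.

\begin{thm}[FDR control]
\label{thm:fdr}
In model~\eqref{eq:model}, let $\X$ be fixed with $\X^{(2)}$ regular, let $|\A|\le s$, and let $p\ge8/\alpha$. For every rule in Step~1 and every depth, the certified selector satisfies $\mathbb P(\FDP>\alpha/2)\le4/p$. Hence $\FDR\le\alpha$.
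\end{thm}

\begin{proof}
Let $\bdelta\in\mathcal H$. Sort its entries by decreasing magnitude and cut them into consecutive blocks $\bdelta_0,\bdelta_1,\dots$ of size $t$. Since $\|\bdelta_i\|\le\|\bdelta_{i-1}\|_1/\sqrt t$ for $i\ge1$,
\[
\sum_i\|\bdelta_i\|\le\|\bdelta\|+\|\bdelta\|_1/\sqrt t\le5\rho\sqrt{s/t}.
\]
Feasibility in~\eqref{eq:sdp} therefore gives
\begin{equation}
\|\bs E\bdelta\|^2\le\gamma\|\bdelta\|^2+\|\bs Q\|_{(t)}\Big(\sum_i\|\bdelta_i\|\Big)^2\le\Delta .
\label{eq:cert}
\end{equation}
Now let $\bdelta=\bbeta-\hat\bbeta^{(2)}$. Substituting the model into Step~3 yields
\begin{equation}
\tilde\beta_j=\beta_j+\bs w_j^\top\beps^{(2)}+(\bs E\bdelta)_j .
\label{eq:decomp}
\end{equation}
The pair $(\C,\bs W)$ is independent of $\beps^{(2)}$. By Lemma~\ref{lem:lasso} and a Gaussian union bound, the event
\[
\mathcal E=\{\bdelta\in\mathcal H\}\cap\{|\bs w_j^\top\beps^{(2)}|\le2\sqrt\ell\,\|\bs w_j\|\text{ for all }j\in\C\}
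\]
has probability at least $1-4/p$. On $\mathcal E$, every null candidate has $Z_j\le|(\bs E\bdelta)_j|$. If $V$ nulls are selected, then \eqref{eq:cert} implies $V\cdot2\Delta/(\alpha R)\le\Delta$. At least $R$ variables are selected, so $\FDP\le\alpha/2$.
\end{proof}

\subsection{Power and Computation Time}
The power is governed by the value of~\eqref{eq:sdp}. The next lemma bounds it without any sparsity of $\bSigma$ or $\bSigma^{-1}$.

\begin{lem}
\label{lem:cert}
Assume~\eqref{eq:scaling} and $\kappa^{-1}\I\preceq\bSigma\preceq\kappa\I$. For every $t\le s$ and every fixed $\C$ with $1\le|\C|\le s$, with probability $1-O(p^{-2})$ the optimal value of~\eqref{eq:sdp} is at most a constant times
\[
\frac{s\ell}{n}\,\min\Big\{1,\ \frac sn\Big(\sqrt{|\C|\ell/t}+\ell\Big)\Big\}.
\]
\end{lem}

\begin{thm}[Power]
\label{thm:power}
Assume~\eqref{eq:scaling}. The certified selector with the default rule in Step~1 and depth $t=t_n\le s$ runs in time $p^{O(t)}$. It attains $\tau$ whenever
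\begin{equation}
n\tau^2\gg\ell+\min\Big\{\frac{s\ell}{r},\ \frac{s^2\ell^{3/2}}{n\sqrt{rt}}+\frac{s^2\ell^2}{nr}\Big\}.
\label{eq:upper}
\end{equation}
In particular, $n\tau^2\gg\ell+s^2\ell^2/(nr)$ suffices for $t=r$. For $t=1$, the running time is polynomial and $n\tau^2\gg\ell+\min\{s\ell/r,\ s^2\ell^{3/2}/(n\sqrt r)\}$ suffices.
\end{thm}

\begin{proof}[Proof sketch]
Step~1 returns $O(r)$ candidates, which include nearly all active variables. Lemma~\ref{lem:cert} gives $\Delta=o(r\tau^2)$, so only $o(r)$ of them have a bias comparable to $\tau$. Appendix~\ref{app:power} gives the full proof.
\end{proof}

\begin{rmk}
\label{rmk:fwer}
For FWER control, apply Steps~2 and~3 with $t=1$ to each default candidate $j$ separately, and select $j$ if $Z_j^2$ exceeds the resulting $\Delta_j$. By~\eqref{eq:cert} and~\eqref{eq:decomp}, no null is selected on $\mathcal E$. Lemma~\ref{lem:cert} and a union bound give $\max_j\Delta_j\lesssim s^2\ell^2/n^2+1/n$. As in Appendix~\ref{app:power}, the TPR then tends to one if $n\tau^2\gg\ell+s^2\ell^2/n$. This is the familiar rate of the debiased \textit{Lasso}.
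\end{rmk}

\subsection{The Statistical Limit}
Both main lower bounds use one family of models. Let $\U=\{1,\dots,r\}$, let $\B$ be its complement, and put $s_0=\lfloor s/2\rfloor$. For $\V\subseteq\B$ with $|\V|=s_0$, let $\bv=\bs1_\V/\sqrt{s_0}\in\mathbb R^{\B}$. Given $\bg\in\mathbb R^r$ and $h\in\mathbb R$, generate each observation independently by
\begin{equation}
\x_\B=(\bg^\top\x_\U+he)\,\bv+\bs\xi,\qquad y=\tau\bs1^\top\x_\U+e,
\label{eq:hidden}
\end{equation}
where $\x_\U$, $e$, and $\bs\xi$ have independent standard normal entries. Denote the law of the data by $\mathbb P_{\bg,h,\V}$.

For $\bg=\bs0$ and $h=0$ we obtain the \emph{benchmark} $\mathbb P_0$. It has $\bSigma=\I$, $\bbeta=\tau\bs1_\U$, and $\sigma=1$, so it belongs to $\Theta(r,\tau)$.

\begin{lem}
\label{lem:hidden}
The law $\mathbb P_{\bg,h,\V}$ follows model~\eqref{eq:model} with a Gaussian design and
\[
\bbeta_\U=\tau\bs1-\frac{h\,\bg}{1+h^2},\qquad\bbeta_\B=\frac{h\,\bv}{1+h^2},\qquad\sigma^2=\frac1{1+h^2},\qquad\|\bSigma-\I\|\le\|\bg\|+\|\bg\|^2+h^2 .
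\]
In particular, under~\eqref{eq:scaling}, it belongs to $\Theta(s)$ for large $n$ if $\|\bg\|\to0$ and $h\to0$.
\end{lem}

The weak variables in $\V$ can therefore account for the whole apparent effect of a variable in $\U$.

\begin{thm}[Statistical limit]
\label{thm:stat}
Assume~\eqref{eq:scaling} and $\alpha<1/2$. No sequence of selectors attains $\tau$ if
\[
n\tau^2\ll\ell+\frac{s^2\ell^2}{nr}.
\]
If the FDR in Definition~\ref{def:attain} is replaced by the FWER, the same holds for $n\tau^2\ll\ell+s^2\ell^2/n$.
\end{thm}

\begin{proof}[Proof sketch]
Choose $\bg$ so that all of $\U$ is null. For a random $\V$, the resulting data cannot be distinguished from the benchmark. This extends the one-coefficient argument of~\cite{caiguo}. Appendix~\ref{app:stat} gives the full proof.
\end{proof}

\subsection{The Computational Limit}
In the bipartite planted clique problem, one observes an $M\times m$ binary matrix. Under $H_0$, its entries are independent fair bits. Under $H_1$, a uniformly random submatrix with $k$ rows and $k'$ columns is overwritten by ones. We use the following conjecture of Brennan and Bresler~\cite{bb}, who support it with low-degree and statistical query lower bounds.

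\begin{conj}[Bipartite planted clique]
\label{conj}
Let $M$ and $m$ be polynomial in one another, $k\ll\sqrt M$, and $k'\ll\sqrt m$. Then no randomized polynomial-time test has a sum of type~I and type~II error probabilities that stays bounded away from one.
\end{conj}

\begin{thm}[Computational limit]
\label{thm:comp}
Assume~\eqref{eq:scaling}, $\alpha\le0.15$, and
\begin{equation}
n\tau^2\ll\min\Big\{\frac{s^2}{n\sqrt r\,\ell^3},\ \frac{s}{r\ell}\Big\}.
\label{eq:hard}
\end{equation}
Suppose that a randomized polynomial-time selector satisfies $\limsup_n\sup_{\Theta(s)}\FDR\le\alpha$, and that its TPR tends to one under the benchmark $\mathbb P_0$. Then Conjecture~\ref{conj} is false.
\end{thm}

\begin{proof}[Proof sketch]
We turn the binary matrix into regression data. Under $H_0$, the data follow the benchmark. Under $H_1$, they follow~\eqref{eq:hidden}, where the planted columns form $\V$ and the planted rows determine $\bg$. A Hadamard transform makes more than $18\%$ of the coefficients in $\U$ exactly zero. The selector must report nearly all of $\U$ and little else in the first case, and it cannot do so in the second. Appendix~\ref{app:comp} gives the full proof.
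\end{proof}

Theorems~\ref{thm:power}--\ref{thm:comp} and Remark~\ref{rmk:fwer} together give the exponents in Table~\ref{tab}.

\begin{cor}
Assume~\eqref{eq:scaling} and $\alpha\le0.15$, and let $n\tau^2=n^\eta$. Define
\[
\eta_{\rm FWER}=(2a-1)_+,\qquad\eta_{\rm FDR}=(2a-1-b)_+,\qquad\eta_{\rm poly}=\big(\min\{2a-1-b/2,\ a-b\}\big)_+ .
\]
Under FWER control, FDR control, and polynomial-time FDR control, respectively, $\tau$ is attainable if $\eta$ is above the corresponding value and is not attainable if $\eta$ is below it. The negative statement for polynomial time assumes Conjecture~\ref{conj}. Moreover, $\eta_{\rm poly}>\eta_{\rm FDR}$ if and only if $b<4a-2$.
\end{cor}

For example, let $s=n^{2/3}$ and $r=n^{1/2}$. The debiased \textit{Lasso} bound gives the exponent $1/3$, and thresholding the \textit{Lasso} (the choice $\bs W=\bs0$) gives $1/6$. The certified selector achieves $1/12$ in polynomial time and $0$ in unlimited time.

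\section{Consequences for Dummy-Based Selection}
\label{sec:cons}
The benchmark has the form of the main simulation design in~\cite{trex}: independent standard normal predictors and equal non-zero coefficients. If $n\tau^2\gg\ell$, then Lemma~\ref{lem:lasso} shows that thresholding the \textit{Lasso} at $\tau/2$ recovers its active set with $o(r)$ errors. Nevertheless, under the conditions of Theorem~\ref{thm:comp} and Conjecture~\ref{conj}, every fast selector with full power on these data loses FDR control somewhere in $\Theta(s)$. This covers methods based on dummies and methods that estimate a covariance model from the same data.

There is no conflict with the guarantees in~\cite{trex,modelx}, whose assumptions exclude the models in our proof or supply their covariance. Those models are, however, very close to independence. They have $\|\bSigma-\I\|\to0$ and mutually independent nulls, and every covariance between a null and an active variable is $o(n^{-1/2})$ (see Step~4 of Appendix~\ref{app:comp}). These covariances are smaller than the sampling error of a correlation, so they lie far below the thresholds used for pruning in GWAS.

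\section{Conclusion}
\label{sec:concl}
For sparse Gaussian regression with unknown covariance and noise level, in the regime~\eqref{eq:scaling}, we found the minimax signal size for FDR-controlled selection. We also found its polynomial-time counterpart up to logarithmic factors, for $\alpha\le0.15$ and assuming the bipartite planted clique conjecture. The two differ polynomially when $b<4a-2$.

The results are theoretical, and the constants of the certified selector have not been optimized. Three questions remain open. First, our lower bounds use that $\sigma$ is unknown, and the rates may change when it is known exactly. Second, we do not know whether the ordinary planted clique conjecture suffices for Theorem~\ref{thm:comp}. Third, our fast certificate involves all pairs of predictors, so time linear in $p$, as achieved by the \textit{T-Rex} selector, may carry a further cost in power.

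\appendices
\section{Proofs}

\subsection{Preliminaries: Technical Lemmas}
We use two published inequalities. If $\bs z\sim\mathcal N(\bs0,\bs\Gamma)$, then by~\cite[Lemma~1]{lm}, with probability at least $1-2e^{-x}$,
\begin{equation}
\big|\|\bs z\|^2-\tr\bs\Gamma\big|\le2\|\bs\Gamma\|_F\sqrt x+2\|\bs\Gamma\|\,x .
\label{eq:lm}
\end{equation}
For a Gaussian design, \cite[Theorem~1]{rwy} states that, with probability at least $1-c_1e^{-c_2N}$ for universal $c_1,c_2>0$,
\[
\frac{\|\X^{(i)}\bdelta\|}{\sqrt N}\ge\frac14\|\bSigma^{1/2}\bdelta\|-9\max_j\Sigma_{jj}^{1/2}\sqrt{\frac\ell N}\,\|\bdelta\|_1\qquad\text{for all }\bdelta .
\]
Since $s\ell\ll n$, this bound and~\eqref{eq:lm} show that both $\X^{(i)}$ are regular with probability $1-o(1)$, uniformly over $\Theta(s)$.

\begin{proof}[Proof of Lemma~\ref{lem:lasso}]
Drop the superscript. Each entry of $\X^\top\beps/N$ is centered Gaussian with variance at most $2\kappa/N$. Hence $\|\X^\top\beps/N\|_\infty\le\lambda/2$ with probability at least $1-2pe^{-2\ell}=1-2/p$. Comparing the objective at $\hat\bbeta$ and at $\bbeta$ then gives
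\[
\|\X\bdelta\|^2/N\le3\lambda\|\bdelta_\A\|_1-\lambda\|\bdelta_{\A^c}\|_1 .
\]
Thus $\|\bdelta\|_1\le4\|\bdelta_\A\|_1\le4\sqrt{|\A|}\,\|\bdelta\|$. Regularity now yields $\|\bdelta\|^2/(64\kappa)\le3\lambda\sqrt{|\A|}\,\|\bdelta\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
The point $\bs W=\bs0$, $\gamma=1$, $\bs Q=\bs0$ is feasible and has value $\rho^2$. This gives the first bound.

For the second bound, let $u=|\C|$, $\bs\Lambda=\I_\C\bSigma^{-1}\I_\C^\top$, and
\[
\bs W=\frac1N\X^{(2)}\bSigma^{-1}\I_\C^\top,\qquad\gamma=\frac{\kappa^2u}{N},\qquad\bs Q=\bs E^\top\bs E-\frac{\tr\bs\Lambda}{N}\,\bSigma .
\]
This point is used only in the analysis. The matrix constraint holds because $\tr\bs\Lambda\le\kappa u$. Each $\|\bs w_j\|^2$ is distributed as $(\bSigma^{-1})_{jj}\chi^2_N/N^2$, so the norm constraints fail with probability exponentially small in $N$.

Fix a unit vector $\bv$ and a number $1\le x\le N$. For a row $\x_i$ of $\X^{(2)}$, put $\omega_i=\x_i^\top\bv$, whose variance is $\nu=\bv^\top\bSigma\bv\in[\kappa^{-1},\kappa]$. The vector $\I_\C\bSigma^{-1}\x_i$ has covariance matrix $\bs\Lambda$, and its covariance with $\omega_i$ is $\bv_\C$. Hence
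\[
\I_\C\bSigma^{-1}\x_i=\frac{\omega_i}{\nu}\bv_\C+\bs z_i,\qquad\bs z_i\sim\mathcal N(\bs0,\bs\Gamma),\qquad\bs\Gamma=\bs\Lambda-\frac{\bv_\C\bv_\C^\top}{\nu},
\]
with $\bs z_i$ independent of $\omega_i$. Let $\chi=\sum_i\omega_i^2/\nu\sim\chi^2_N$. Then
\begin{equation}
\bs E\bv=\Big(\frac\chi N-1\Big)\bv_\C+\frac{\sqrt{\nu\chi}}{N}\,\bs z,\qquad\bs z:=\frac{\sum_i\omega_i\bs z_i}{\sqrt{\nu\chi}}\sim\mathcal N(\bs0,\bs\Gamma).
\label{eq:Ev}
\end{equation}
We have $\|\bs\Gamma\|\le\kappa$ and $|\tr\bs\Gamma-\tr\bs\Lambda|\le\kappa$. By~\eqref{eq:lm}, with probability at least $1-4e^{-x}$,
\[
|\chi/N-1|\lesssim\sqrt{x/N},\qquad\big|\|\bs z\|^2-\tr\bs\Lambda\big|\lesssim\sqrt{ux}+x .
\]
On this event, the first term in~\eqref{eq:Ev} has squared norm $O(x/N)$. The second has squared norm
\[
\frac{\nu\tr\bs\Lambda}{N}+O\Big(\frac{u\sqrt{x/N}+\sqrt{ux}+x}{N}\Big).
\]
Their inner product is $O(\sqrt{x(u+x)}/N)$ by the Cauchy--Schwarz inequality. Since $u\le N$, we obtain
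\begin{equation}
|\bv^\top\bs Q\bv|\lesssim(\sqrt{ux}+x)/N .
\label{eq:quad}
\end{equation}

Every $t\times t$ submatrix of $\bs Q$ lies in a principal submatrix of order $2t$. The norm of the latter is at most twice the maximum of $|\bv^\top\bs Q\bv|$ over a $1/4$-net of its unit sphere, and such a net needs at most $9^{2t}$ points~\cite[Ch.~4]{versh}. Apply~\eqref{eq:quad} to all of these at most $(9p)^{2t}$ vectors with $x=2t\log(9p)+2\ell\asymp t\ell\ll N$. With probability at least $1-4p^{-2}$,
\[
\frac st\,\|\bs Q\|_{(t)}\lesssim\frac sn\Big(\sqrt{u\ell/t}+\ell\Big).
\]
Since $\gamma\lesssim s/n$ and $\rho^2\asymp s\ell/n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
The vector $\x$ is in one-to-one linear correspondence with the triple consisting of $\x_\U$, the component of $\bs\xi$ orthogonal to $\bv$, and
\[
\omega:=\bv^\top\x_\B-\bg^\top\x_\U=he+\bv^\top\bs\xi .
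\]
The first two are jointly independent of $(e,\omega)$. Hence the conditional law of $e$ given $\x$ is $\mathcal N\big(h\omega/(1+h^2),\,1/(1+h^2)\big)$, which gives $\bbeta$ and $\sigma^2$. The matrix $\bSigma-\I$ has diagonal blocks $\bs0$ and $(\|\bg\|^2+h^2)\bv\bv^\top$ and off-diagonal block $\bg\bv^\top$, which gives the norm bound. Finally, $|\A|\le r+s_0\le s$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power} (Power)}
\label{app:power}
The selector solves two \textit{Lasso} problems and the program~\eqref{eq:sdp}, which gives the running time. The design is regular with probability $1-o(1)$, so Theorem~\ref{thm:fdr} gives $\sup_{\Theta(s)}\FDR\le\alpha/2+o(1)$.

The remaining statements hold with probability $1-o(1)$, uniformly over $\Theta(r,\tau)$. By Lemma~\ref{lem:lasso}, $\|\hat\bbeta^{(1)}-\bbeta\|^2\lesssim r\lambda^2$. Each null candidate contributes at least $\lambda^2$ to this sum, so $|\C|\lesssim r$. Each missed active variable contributes at least $(\tau-\lambda)^2$, and $\tau\gg\lambda$, so $|\A\setminus\C|=o(r)$.

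The set $\C$ is independent of $\X^{(2)}$. Lemma~\ref{lem:cert} and~\eqref{eq:upper} therefore give $\Delta=o(r\tau^2)$. Work on the event $\mathcal E$ from the proof of Theorem~\ref{thm:fdr}, and let
\[
\mathcal G=\{j\in\A\cap\C:\ |(\bs E\bdelta)_j|\le\tau/4\}.
\]
By~\eqref{eq:cert}, $|\mathcal G|\ge|\A\cap\C|-16\Delta/\tau^2=r-o(r)$. By~\eqref{eq:decomp}, every $j\in\mathcal G$ has
\[
Z_j\ge3\tau/4-4\sqrt{2\kappa\ell/N}\ge\tau/2
\]
for large $n$. Also $\tau^2/4\ge2\Delta/(\alpha|\mathcal G|)$ for large $n$. Hence $R\ge|\mathcal G|$, and all of $\mathcal G$ is selected. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:stat} (Statistical limit)}
\label{app:stat}
Under~\eqref{eq:scaling}, one of the two terms in each bound eventually dominates, so we treat them separately. Suppose that $\tau$ is attained. Recall that FWER control implies FDR control.

\emph{The term $\ell$.} Let $\bSigma=\I$, $\sigma=1$, and $\bbeta=\tau\bs1_\A$ for a uniformly random $r$-set $\A$. Let $J$ be uniform on $\A$, and let $\mathbb P$ be the joint law of $(\A,J,\X,\y)$. Let $\mathbb Q$ be the law obtained when $\beta_J$ is set to zero before generating $\y$. The Kullback--Leibler divergence of $\mathbb P$ from $\mathbb Q$ is $n\tau^2/2$.

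Consider the event $\mathcal D=\{J\in\Ah,\ |\Ah|\le2r\}$. Since $|\Ah|>2r$ implies $\FDP>1/2$, we have $\mathbb P(\mathcal D)\ge1-2\alpha-o(1)$. Under $\mathbb Q$, given the data and $\A\setminus\{J\}$, the index $J$ is uniform on $p-r+1$ values. Thus $\mathbb Q(\mathcal D)\le2r/(p-r+1)$. The data processing inequality gives
\[
(1-2\alpha-o(1))\log\frac{p-r+1}{2r}\le\frac{n\tau^2}{2}+\log2,
\]
which rules out $n\tau^2\ll\ell$.

\emph{The second term.} Let $\mathcal T=\U$ for the FDR, and let $\mathcal T=\{j\}$ with $j\in\U$ for the FWER. Choose
\[
h^2=\tau\sqrt{|\mathcal T|},\qquad\bg=\frac{\tau(1+h^2)}{h}\,\bs1_{\mathcal T}.
\]
The assumption $n\tau^2\ll s^2\ell^2/(n|\mathcal T|)$ gives $h^2\ll s\ell/n$ and $\|\bg\|^2=h^2(1+h^2)^2\ll s\ell/n$. By Lemma~\ref{lem:hidden}, each $\mathbb P_{\bg,h,\V}$ belongs to $\Theta(s)$ and has $\bbeta_{\mathcal T}=\bs0$. Let $\mathbb P_1$ be the average of these laws over all $\V$.

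Let $\bs e$ collect the $n$ values of $e$. The pair $(\X_\U,\bs e)$ has the same law under $\mathbb P_0$ and $\mathbb P_1$, and we condition on it. Under $\mathbb P_1$, the columns in $\V$ are shifted by $\bs w=(\X_\U\bg+h\bs e)/\sqrt{s_0}$. With an independent copy $\V'$ of $\V$, the conditional likelihood ratio has second moment
\[
\mathbb E\,e^{\|\bs w\|^2|\V\cap\V'|}\le\Big(1+\frac{s_0}{|\B|}e^{\|\bs w\|^2}\Big)^{s_0}\le\exp\Big(\frac{s_0^2}{|\B|}e^{\|\bs w\|^2}\Big).
\]
Here we used that the hypergeometric moment generating function is bounded by the binomial one~\cite[Theorem~4]{hoeff}. We have $\mathbb E\|\bs w\|^2=n(\|\bg\|^2+h^2)/s_0=o(\ell)$, while $s_0^2/|\B|$ is polynomially small. The second moment therefore tends to one in probability, and $\mathbb P_0$ and $\mathbb P_1$ have total variation distance $o(1)$.

In the FDR case, $\B$ is null under $\mathbb P_0$ and $\U$ is null under $\mathbb P_1$. Hence
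\[
\mathbb P_0(\Ah\ne\varnothing)=\mathbb E_0\frac{|\Ah\cap\B|}{|\Ah|\vee1}+\mathbb E_0\frac{|\Ah\cap\U|}{|\Ah|\vee1}\le2\alpha+o(1).
\]
In the FWER case, $\mathbb P_0(j\in\Ah)\le\alpha+o(1)$ uniformly in $j\in\U$. Both conclusions contradict $\TPR\to1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:comp} (Computational limit)}
\label{app:comp}
Let $q$ be the power of two in $[\ell\sqrt r,\,2\ell\sqrt r)$, and put
\[
k=\lfloor r/q\rfloor,\qquad M=kq,\qquad m=\lfloor|\B|/3\rfloor,\qquad k'=s_0 .
\]
Then $k\to\infty$, $M/r\to1$, $k/\sqrt M\le1/\ell$, and $k'\ll\sqrt m$, so Conjecture~\ref{conj} applies to these parameters. Given an instance, let $\mathcal K$ denote its planted rows under $H_1$.

The following steps take polynomial time. Step~2 uses the device of~\cite{mawu}, and Step~3 adapts the rotations of~\cite{bb}. Two laws are called \emph{close} if their total variation distance is $o(1)$. If a step aborts, the test answers arbitrarily.

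\emph{Step 1: A row for the response.} Draw a row of $|\B|$ fair bits, and abort if it has fewer than $m$ ones. This happens with probability $o(1)$. Make it the last row of an $(r+1)\times|\B|$ matrix. Choose $m$ of the columns that end in a one uniformly at random, and write the instance into their first $M$ rows. Fill all other entries with fair bits.

Under $H_0$, the result is close to a matrix of independent fair bits. Under $H_1$, compare it with the matrix that has ones on $(\mathcal K\cup\{r+1\})\times\V$, for a uniformly random $s_0$-set $\V\subseteq\B$, and fair bits elsewhere. The two laws agree given the number of ones in the last row, provided this number is at least $m$. Indeed, in both cases these ones form a uniformly random set, and $\V$ is a uniformly random subset of it. The two counts are distributed as $\mathrm{Bin}(|\B|,\frac12)$ and $s_0+\mathrm{Bin}(|\B|-s_0,\frac12)$. A unit shift changes the latter binomial law by $O(|\B|^{-1/2})$ in total variation. The distance between the counts is thus $O(s_0/\sqrt{|\B|})=o(1)$.

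\emph{Step 2: Gaussian entries.} Put $\mu=1/(8\sqrt\ell)$. Let $\varphi$ be the standard normal density, and let $f_1$ be the density of $\mathcal N(\mu,1)$ conditioned on $(-\infty,\mu+3\sqrt\ell\,]$. Then
\[
f_1/\varphi\le e^{3/8+\mu^2/2}/(1-p^{-4})\le2,
\]
so $f_0=2\varphi-f_1$ is a density. Replace every one by a draw from $f_1$ and every zero by a draw from $f_0$, using rejection sampling. A fair bit becomes exactly standard normal. A planted one becomes $\mathcal N(\mu,1)$ up to total variation $p^{-4}$, and there are at most $p^2$ planted entries.

\emph{Step 3: Spreading the planted rows.} Divide the first $M$ rows into $k$ blocks of $q$ rows. Multiply each block by the orthogonal matrix $\bs H/\sqrt q$, where $\bs H$ is the Sylvester--Hadamard matrix of order $q$. The resulting matrix $\bs Z$ is close to
\[
\bs G\quad\text{under }H_0,\qquad\qquad\mu\begin{pmatrix}\bs u\\1\end{pmatrix}\bs1_\V^\top+\bs G\quad\text{under }H_1 .
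\]
Here $\bs G$ has independent standard normal entries, and $\bs u\in\mathbb R^r$ is a function of $\mathcal K$ with $\|\bs u\|^2=k$.

If a block contains exactly one planted row, then $\bs u$ equals a column of $\bs H/\sqrt q$ on that block. At least half of its entries there are then $1/\sqrt q$. Since $k,q\to\infty$, the numbers of planted rows in two given blocks converge to independent Poisson variables with mean one. By Chebyshev's inequality, the fraction of blocks with exactly one planted row tends to $1/e$ in probability. Because $1/(2e)>0.183$,
\begin{equation}
\big|\{j:u_j=1/\sqrt q\}\big|\ge0.182\,r\qquad\text{with probability }1-o(1).
\label{eq:nulls}
\end{equation}

\emph{Step 4: Regression data.} Define the known numbers
\[
h=\frac\mu3\sqrt{\frac{s_0}{n}},\qquad d=\frac{\tau\sqrt q\,(1+h^2)}{h^2}.
\]
Then $h^2\asymp s/(n\ell)\to0$, and~\eqref{eq:hard} gives
\begin{equation}
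d^2\asymp n\tau^2\,\frac{n\sqrt r\,\ell^3}{s^2}\to0,\qquad h^2d^2k\asymp n\tau^2\,\frac{r\ell}{s}\to0 .
\label{eq:small}
\end{equation}
Draw an $n\times(r+1)$ standard Gaussian matrix $[\X_\U\ \ \bs e]$, and abort if its spectral norm exceeds $3\sqrt n$. This happens with probability $o(1)$ because $r\ll n$. Otherwise $\bs A=[d\X_\U\ \ \bs e]/(3\sqrt n)$ has norm at most one for large $n$. With a fresh standard Gaussian matrix $\bs\Xi$, set
\[
\X_\B=\bs A\bs Z+(\I-\bs A\bs A^\top)^{1/2}\bs\Xi,\qquad\y=\tau\X_\U\bs1+\bs e .
\]
Given $(\X_\U,\bs e)$, the matrix $\bs A\bs G+(\I-\bs A\bs A^\top)^{1/2}\bs\Xi$ has independent standard normal entries. Under $H_0$, the data are therefore close to $\mathbb P_0$. Under $H_1$, the matrix $\X_\B$ has the additional term
\[
\mu\bs A\begin{pmatrix}\bs u\\1\end{pmatrix}\bs1_\V^\top=(hd\,\X_\U\bs u+h\bs e)\,\bv^\top .
\]
The data are then close to a mixture of the laws $\mathbb P_{\bg,h,\V}$ with $\bg=hd\,\bs u$. By~\eqref{eq:small} and Lemma~\ref{lem:hidden}, all of these laws belong to $\Theta(s)$, and
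\[
\beta_j=\tau\big(1-\sqrt q\,u_j\big),\qquad j\in\U .
\]
Every index counted in~\eqref{eq:nulls} is thus null. Its covariance with a variable in $\V$ is $\mu d/(3\sqrt{nq})=o(n^{-1/2})$. All other covariances between a null and another predictor are zero.

\emph{Step 5: The test.} Run the selector on $(\X,\y)$, compute
\[
F=\frac{|\Ah\cap\U|}{|\Ah|\vee1}\cdot\mathbf 1\{|\Ah\cap\U|\ge0.998\,r\}\in[0,1],
\]
and declare $H_0$ with probability $F$.

Under $\mathbb P_0$, the indicator equals one with probability $1-o(1)$, and then $F=1-\FDP$. The type~I error is therefore at most $\alpha+o(1)$.

Under the mixture, suppose that the event in~\eqref{eq:nulls} holds and that $F>0$. Then at least $0.18\,r\ge0.18\,|\Ah\cap\U|$ nulls are selected, so $\FDP\ge0.18\,F$. FDR control on $\Theta(s)$ bounds the type~II error by $\alpha/0.18+o(1)$.

For $\alpha\le0.15$, the two errors sum to less than $0.99$ for all large $n$. This contradicts Conjecture~\ref{conj}. \hfill$\square$

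\end{document}
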